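# Federated Learning with Randomly Oriented Losses: The Exact High-Dimensional Limit of Subquadratic Communication and an Optimal FedADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) methods such as FedADMM-InSa let every client adapt its penalty parameter and its local workload. This raises the question of what the best local update is. We answer it for clients whose losses are independent, uniformly random rotations of known functions on $\mathbb R^n$. The number of clients, the number of rounds and the participation schedule are arbitrary but fixed, and $n\to\infty$. The competitors are all protocols with messages of $o(n^2)$ bits and unlimited local computation. First, for arbitrary Lipschitz losses on the unit ball, convex or not, we give an exact variational formula for the smallest attainable training loss. It consists of one stochastic control problem per client, coupled only through scalar step lengths. It is attained by uploading one vector per participation and adding the uploads. Second, for twice continuously differentiable, smooth and strongly convex losses, we construct a FedADMM with calibrated penalties and Gaussian-smoothed local solutions. After every round, it is asymptotically at least as close to the minimizer as any such protocol, and its error follows a scalar recursion. For nonconvex losses, we show that a gap to the global minimum can persist for every fixed number of rounds.

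## 1. Introduction

In FL, clients minimize the sum of their losses without pooling their data. Communication is the scarce resource, so each client should make the most of every upload.

### 1.1. Background

In FedADMM, a client approximately minimizes an augmented Lagrangian, and the server aggregates the results. Song, Wang and Zuazua (2025) proposed FedADMM-InSa, in which each client stops training by a relative residual test and adjusts its own penalty by residual balancing. They prove convergence for strongly convex losses, fixed penalties and full participation. Adaptive penalties, partial participation and nonconvex models are studied numerically. Other methods combine partial participation with accelerated rates (Grudzień et al., 2023) or with relative-error tests (Dai et al., 2026).

### 1.2. Current Challenges

An upper bound does not tell us whether another penalty rule, or another kind of message, would do better. The classical lower bounds do not settle this either.

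Arjevani and Shamir (2015) bound the number of rounds under a structural assumption on the algorithm. They remove the assumption for one round with subquadratic messages, and ask about several rounds. Dagan et al. (2019) prove related one-way bounds. Other results count total bits (Ghadiri et al., 2024) or work in oracle models (Novoselov et al., 2026). These bounds concern specially chosen hard instances and hold up to constant factors or more.

Exact high-dimensional results are known for particular algorithms (Dobriban and Sheng, 2021; Takeuchi, 2023) and for restricted classes. Celentano et al. (2020) find the best estimation error of first-order methods. Huang and Sellke (2022) find the best spin-glass energy reachable by Lipschitz algorithms. An FL client with unlimited computation belongs to neither class.

### 1.3. Research Motivations

We ask for the best result that any protocol can achieve with given losses and a given schedule, and for a local update that achieves it. We study a model of strong heterogeneity in which the shape of each loss is arbitrary, while the orientations of different clients are independent. We are not aware of a published exact answer for general losses.

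### 1.4. Main Contributions

All results assume independent uniformly random orientations, a fixed schedule and $n\to\infty$. The lower bounds cover all protocols with $o(n^2)$-bit messages.

1. For Lipschitz losses on the unit ball, we determine the optimal training loss and a protocol attaining it (Theorem 3.2). The clients only have to agree on how far each of them moves the model in each round.
2. For smooth strongly convex $C^2$ losses, we give a FedADMM that is optimal for the distance to the minimizer after every round (Theorem 3.6). Each client's penalty is the sum of the effective curvatures of the *other* clients.
3. We reduce the formula to scalar control problems for coordinatewise losses. We also exhibit nonconvex losses for which no fixed number of rounds reaches the global minimum (Section 4).

Several ingredients come from other fields. Orthogonal increments and their description by stochastic control come from random optimization (Montanari, 2019; Subag, 2021; El Alaoui et al., 2021; Montanari and Zhou, 2024). The trace condition in our calibration is that of expectation propagation and vector approximate message passing (Minka, 2001; Rangan et al., 2019), whose relation to ADMM is known (Fletcher et al., 2016). Lemma A.1 adapts the density-restoring partitions of Göös et al. (2017) to the orthogonal group. Proposition 4.2 uses an overlap-gap argument (Gamarnik, 2021).

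### 1.5. Organization

Section 2 sets up the model. Section 3 presents the algorithms and theorems, Section 4 gives examples, and Section 5 concludes. All proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Federated Learning

With the client weights absorbed into the losses, $m\ge2$ clients minimize
$$F(z)=\sum_{i=1}^m f_i(z),\qquad z\in\mathbb R^n .$$

**Assumption 2.1.** We have $f_i(z)=\phi_i(O_iz)$, where $O_1,\dots,O_m$ are independent and Haar distributed on the orthogonal group. The *profiles* $\phi_i$ are deterministic and known to everyone.

The profiles may depend on $n$ in any way, and need not converge. All constants in our assumptions are independent of $n$.

Independent random losses with rotation-invariant laws reduce to this model by conditioning on their profiles. An example is a generalized linear model with isotropic Gaussian features and labels independent of the features. The model excludes a ground truth shared by the clients.

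Throughout, $\zeta$ and $\zeta'$ denote independent $N(0,I/n)$ vectors. *Rounding* a vector means rounding each coordinate to a multiple of $1/n$. A bounded rounded vector takes $O(n\log n)$ bits.

### 2.2. Communication Protocols

Fix $K$ and a schedule $\mathcal M^0,\dots,\mathcal M^{K-1}\subseteq[m]$. In round $k$, the clients in $\mathcal M^k$ simultaneously send one of at most $2^B$ messages each. The message of client $i$ is any Borel function of $O_i$, all messages of earlier rounds and a public random seed. The output $\hat z$ is a function of the messages and the seed.

A sequence of protocols is *subquadratic* if $B=o(n^2)$. Downloads and local computation are free. Some restriction near this order is necessary, since $O(n^2\log n)$ bits suffice to upload a rounded quadratic loss.

### 2.3. Vanilla FedADMM

The local augmented Lagrangian is
$$L_{\beta_i}(u,\lambda_i,z)=f_i(u)-\langle\lambda_i,u-z\rangle+\frac{\beta_i}2\|u-z\|^2 .$$
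An active client computes $u_i^{k+1}$ by approximately minimizing $L_{\beta_i}(\cdot,\lambda_i^k,z^k)$. It then sets $\lambda_i^{k+1}=\lambda_i^k-\beta_i(u_i^{k+1}-z^k)$, and the server takes a weighted average. With a data-independent start and $o(n)$ bits per number, this is a subquadratic protocol for every stopping test and every penalty rule.

## 3. Optimal Federated Algorithms

### 3.1. Arbitrary Lipschitz Losses

**Assumption 3.1.** Each $\phi_i$ is $G$-Lipschitz, and outputs must satisfy $\|\hat z\|\le1$.

**Step lengths.** Give each client $i\in\mathcal M^k$ a step length $r_i^k\ge0$. Give the server a step length $r_0^k\ge0$ before round $k$, and $r_0^K\ge0$ after the last round. Let $\mathcal R$ be the set of all such vectors $r$ with $\|r\|\le1$.

Suppose client $i$ is active in rounds $k_1<\dots<k_T$, and put $p=2T+1$. List all steps in time order, placing the step of client $i$ first among the client steps of its round. Its own steps split the remaining steps into $T+1$ blocks. Define $\ell_1,\dots,\ell_p$ as follows:

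- $\ell_{2t}=r_i^{k_t}$ is the length of its $t$-th step;
- $\ell_1,\ell_3,\dots,\ell_p$ are the Euclidean norms of the step lengths in the successive blocks.

**The client's control problem.** On orthonormal tuples, set
$$V_p(\omega_1,\dots,\omega_p)=\phi_i\Big(\sum_{j=1}^p\ell_j\omega_j\Big),$$
and define backwards
$$V_{j-1}(\omega_1,\dots,\omega_{j-1})=\begin{cases}\min_{\omega_j}V_j(\omega_1,\dots,\omega_j),& j\text{ even},\\ \mathbb E_{\omega_j}V_j(\omega_1,\dots,\omega_j),& j\text{ odd}.\end{cases}\tag{3.1}$$
Here $\omega_j$ ranges over, or is uniform on, the unit sphere orthogonal to $\omega_1,\dots,\omega_{j-1}$. Thus the client chooses its own directions and treats all other steps as isotropic noise.

Write $\mathcal V_i(r)=V_0$. This function is $G$-Lipschitz in $r$. Put
$$\mathcal V^*=\min_{r\in\mathcal R}\sum_{i=1}^m\mathcal V_i(r).$$

**Algorithm 1 (FedAdd).** The input is $r\in\mathcal R$. Let $\chi^0,\dots,\chi^K$ be independent uniform unit vectors. Set $z^0=r_0^0\chi^0$ and $\bar z_i=0$. For $k=0,\dots,K-1$:

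1. *Client side.* Client $i\in\mathcal M^k$, at its $t$-th participation, extends its own orthonormal frame $w_1,\dots,w_{2t-2}$.
   - Let $w_{2t-1}$ be the normalized component of $z^k-\bar z_i$ orthogonal to the frame. If this component vanishes, extend the frame by a fixed Borel rule.
   - Let $\omega$ minimize $V_{2t}(O_iw_1,\dots,O_iw_{2t-1},\cdot)$ as in (3.1), selected as a Borel function of these arguments. Set $w_{2t}=O_i^\top\omega$.
   - Upload the rounding $\Delta_i^k$ of $r_i^kw_{2t}$, and set $\bar z_i=z^k+\Delta_i^k$.
2. *Server side.* Set $z^{k+1}=z^k+\sum_{i\in\mathcal M^k}\Delta_i^k+r_0^{k+1}\chi^{k+1}$.

The output is the projection of $z^K$ onto the unit ball.

**Theorem 3.2.** *Let Assumptions 2.1 and 3.1 hold. Fix $m$, $K$ and the schedule, and let $n\to\infty$.*

*(i) Uniformly in $r\in\mathcal R$, the output of Algorithm 1 satisfies $\mathbb Ef_i(\hat z)=\mathcal V_i(r)+O(n^{-1/2})$ for every $i$.*

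*(ii) Every subquadratic protocol satisfies $\mathbb EF(\hat z)\ge\mathcal V^*-o(1)$.*

*Hence the optimal expected training loss is $\mathcal V^*+o(1)$, and $O(n\log n)$ bits per upload attain it.*

**Remark 3.3.** Suppose client $i$ solves each minimization only to accuracy $\varepsilon$, by a rule depending on the same arguments. The proof of (i) shows that its expected loss rises by at most $T\varepsilon+O(n^{-1/2})$. The expected losses of the other clients change only by $O(n^{-1/2})$. Each client can therefore choose its accuracy alone. We do not claim that (3.1) can be solved efficiently for general nonconvex profiles.

### 3.2. A Calibrated and Smoothed FedADMM

For strongly convex losses, we drop the constraint and measure the distance to the minimizer $z^*$ of $F$.

**Assumption 3.4.** Each $\phi_i$ is $C^2$, with $cI\preceq\nabla^2\phi_i\preceq sI$ and $\|\nabla\phi_i(0)\|\le G$, where $c>0$.

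**Calibration.** Given effective curvatures $\gamma_i\in[c,s]$ and variances $\tau_i\ge0$, define
$$\Gamma=\sum_j\gamma_j,\qquad \beta_i=\sum_{j\ne i}\gamma_j,\qquad J_i=(\nabla\phi_i+\beta_i\,\mathrm{Id})^{-1},$$
$$R_i=\Gamma J_i-\mathrm{Id},\qquad q_i=\mathbb E\|R_i(\sqrt{\tau_i}\,\zeta)\|^2 .$$
A *calibration* is a solution of the $2m$ scalar equations
$$\frac1n\,\mathbb E\operatorname{tr}\nabla J_i(\sqrt{\tau_i}\,\zeta)=\frac1\Gamma,\qquad \tau_i=\sum_{j\ne i}q_j,\qquad i\in[m].\tag{3.2}$$
These expectations are invariant under rotations, so client $i$ can evaluate its own from $f_i$.

**Error recursion.** For $0\le d\le\tau_i$, let
$$R_{i,d}(x)=\mathbb ER_i(x+\sqrt d\,\zeta),\qquad \Phi_i(d)=q_i-\mathbb E\|R_{i,d}(\sqrt{\tau_i-d}\,\zeta)\|^2 .$$
Starting from $e_i^0=q_i$, put
$$d_i^k=\sum_{j\ne i}e_j^k,\qquad e_i^{k+1}=\begin{cases}\Phi_i(d_i^k),&i\in\mathcal M^k,\\ e_i^k,&i\notin\mathcal M^k,\end{cases}\qquad \mathcal E_k=\frac1{\Gamma^2}\sum_ie_i^k .\tag{3.3}$$

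**Lemma 3.5.** *Under Assumption 3.4, a calibration exists. For every calibration, (3.3) is well defined, $\mathcal E_0\le G^2/c^2$, and each $e_i^k$ is nonincreasing in $k$. If $\mathcal M^k=[m]$, then $\mathcal E_{k+1}\le(1-c/s)\mathcal E_k$.*

**Algorithm 2 (FedADMM-CaS).** Fix a calibration, and set $z^0=0$ and $\lambda_i^0=0$. For $k=0,1,\dots$:

1. *Client side.* For $i\in\mathcal M^k$, compute
$$u_i^{k+1}=\mathbb E_\zeta\Big[\arg\min_uL_{\beta_i}\big(u,\lambda_i^k+\sqrt{d_i^k}\,\zeta,z^k\big)\Big].$$
For $i\notin\mathcal M^k$, put $u_i^{k+1}=z^k$.
2. *Server side.* Set $z^{k+1}=z^k+\sum_i(u_i^{k+1}-z^k)$.
3. *Multipliers.* Set $\lambda_i^{k+1}=\lambda_i^k-\beta_i(u_i^{k+1}-z^k)-\gamma_i(u_i^{k+1}-z^{k+1})$.

An inactive client does no work, because its stored vector $\gamma_iz^k-\lambda_i^k$ does not change. Rounding the uploads changes $z^K$ by $O(n^{-1/2})$.

**Theorem 3.6.** *Let Assumptions 2.1 and 3.4 hold. Fix $m$, $K$ and the schedule, and let $n\to\infty$. Then Algorithm 2 satisfies*
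$$\mathbb E\,\big|\,\|z^K-z^*\|^2-\mathcal E_K\big|\to0 .$$
*Every subquadratic protocol with uniformly bounded output satisfies*
$$\mathbb E\,\big|\,\|\hat z-z^*\|^2-\mathcal E_K-\|\hat z-z^K\|^2\big|\to0 .\tag{3.4}$$

Since $\|z^*\|\le G/c$, projecting an output onto this ball cannot increase its error. Hence $\mathcal E_K$ is the optimal mean squared error, up to $o(1)$. By (3.4), the excess error of a protocol is its squared distance to the FedADMM-CaS iterate. Algorithm 2 uses neither $K$ nor the future schedule.

**Remark 3.7.** For quadratic losses the smoothing has no effect. In general, the smoothing variance $d_i^k$ is the part of the error that the other clients have not yet resolved. An average of $N$ sampled local solutions approximates $u_i^{k+1}$ with mean squared error at most $d_i^k/(N(\beta_i+c)^2)$, independently of $n$.

## 4. Examples

**Example 1: One round.** If $K=1$ and all clients take part, then
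$$\mathcal V_i(r)=\mathbb E_{\omega_1}\min_{\omega_2}\mathbb E_{\omega_3}\,\phi_i\big(r_0^0\omega_1+r_i^0\omega_2+\ell_3\omega_3\big),\qquad \ell_3^2=(r_0^1)^2+\sum_{j\in[m]\setminus\{i\}}(r_j^0)^2 .$$
An optimal one-shot method starts from a common random point. Each client minimizes its noise-averaged loss at a prescribed distance from that point, and the server adds the updates.

**Example 2: Coordinatewise losses.** Here the dimension disappears from the formula.

**Proposition 4.1.** *Let $\phi_i(x)=\frac1n\sum_{a=1}^n\varphi_i(\sqrt n\,x_a)$ for a fixed Lipschitz function $\varphi_i$. Then, uniformly on $\mathcal R$,*
$$\mathcal V_i(r)\to\inf\,\mathbb E\,\varphi_i\Big(\sum_{j=1}^p\ell_jX_j\Big).$$
*The infimum is over real random variables $X_1,\dots,X_p$, orthonormal in $L^2$, such that each odd-indexed $X_j$ is standard normal and independent of its predecessors.*

**Example 3: A barrier that more rounds do not remove.** In the strongly convex case, $\mathcal E_K$ decays geometrically under full participation. Without convexity, the optimal loss can stay an arbitrarily large factor above the global minimum.

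**Proposition 4.2.** *Let $m=2$ and $0<\delta<1/64$. There are nonnegative $1$-Lipschitz profiles such that $\min_{\|z\|\le1}F(z)\le4\delta^{3/2}$ with probability tending to one, while $\liminf_n\mathcal V^*\ge\delta/20$ for every fixed $K$ and every schedule.*

## 5. Conclusions

For independently oriented losses in high dimension, we have found the exact limit of subquadratic communication under every fixed schedule. For Lipschitz losses, the optimal training loss separates into local control problems. For smooth strongly convex losses, a calibrated and smoothed FedADMM attains the optimal distance to the minimizer. The theorems do not cover a signal shared by the clients, or numbers of clients or rounds that grow with $n$. These cases, and the efficient solution of (3.1) for specific nonconvex models, are left for future work.

## A. Appendix

### A.1. Notations

All objects depend on $n$. A sequence of random vectors is *bounded* if its norms never exceed some constant. We write $x\approx y$ if $\mathbb E\|x-y\|\to0$. The Haar measure is $\mu$, and $\Pi_S$ is the orthogonal projection onto a subspace $S$. A sequence of deterministic real functions is *admissible* if
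$$|\psi(a)-\psi(b)|\le C(1+\|a\|+\|b\|)\,\|a-b\|$$
with $C$ independent of $n$.

We use three standard facts.

**(F1)** Let $\omega$ be uniform on the unit sphere of a $d$-dimensional space, and let $g$ be $1$-Lipschitz. Then $\mathbb P(|g(\omega)-\mathbb Eg(\omega)|>t)\le2e^{-c_0dt^2}$, where $c_0>0$ is absolute (Ledoux, 2001).

**(F2)** If $\dim U=d<n$, then $\omega=\Pi_{U^\perp}\zeta/\|\Pi_{U^\perp}\zeta\|$ is uniform on the unit sphere of $U^\perp$. Since $\|\omega-\zeta\|\le2\|\Pi_U\zeta\|+|1-\|\zeta\|^2|$, we have
$$(\mathbb E\|\omega-\zeta\|^2)^{1/2}\le2\sqrt{d/n}+\sqrt{2/n}.$$

**(F3)** Given the restriction $O|_U$ of a Haar matrix, the image of a unit vector $v\perp U$ is uniform on the unit sphere of $(OU)^\perp$. The same holds for $O^\top$. It also holds for queries to independent Haar matrices that are chosen adaptively from earlier answers (see Rangan et al., 2019).

In the lower bounds we may pass to subsequences, since it suffices to prove the claim along a further subsequence of any subsequence. We may also assume that the protocol is deterministic: for each $n$, fix a seed that is at least as unfavorable to the claim as the average.

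### A.2. Regular Sets

We first show that a short message constrains a rotation only in a few directions. Fix an integer $\bar p$ at least twice the number of rounds under consideration.

A *test* consists of:

- vectors $v_1,\dots,v_h$ with $h\le\bar p$, and a unit vector $v$ orthogonal to them;
- a Borel function $g(a_1,\dots,a_h,a)$, $1$-Lipschitz in $a$, with $\mathbb Eg(a_1,\dots,a_h,\zeta)=0$ for all $a_1,\dots,a_h$;
- a threshold $\varepsilon>0$.

The test *fires* at $O$ if $|g(Ov_1,\dots,Ov_h,Ov)|>\varepsilon$.

Put $c_1=c_0/32$. A set $A$ is *$\eta$-regular outside* a subspace $S$ if every test with $v\perp S$ and $\varepsilon\ge\eta$ fires with $\mu(\cdot\mid A)$-probability at most $e^{-c_1n\varepsilon^2}$.

**Lemma A.1.** *Let $n\le D=o(n^2)$ and $\eta=(D/n^2)^{1/5}$. For large $n$, the whole group is $\eta$-regular outside $\{0\}$. Moreover, every Borel set $A$ with $\mu(A)\ge e^{-D}$ has a Borel subset of measure at least $e^{-2D}$ that is $\eta$-regular outside a subspace of dimension $O(\eta^3n)$.*

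*Proof.* We have $\eta\to0$ and $\eta^3n\to\infty$. Take a test with $\varepsilon\ge\eta$. Let $U$ contain $v_1,\dots,v_h$, be orthogonal to $v$, and have dimension $O(\eta^3n)$. By (F2) and (F3), the conditional mean of $g$ given $O|_U$ is at most $\eta/2$ in absolute value, for large $n$. By (F1),
$$\mu(\text{the test fires}\mid O|_U)\le2e^{-c_0n\varepsilon^2/8}\le e^{-2c_1n\varepsilon^2}.\tag{A.1}$$
This proves the first claim.

Start with $A_0=A$ and $S_0=\{0\}$. If $A_{j-1}$ is not regular outside $S_{j-1}$, choose a violating test, with threshold $\varepsilon_j$. Let $A_j$ be the part of $A_{j-1}$ where it fires. Obtain $S_j$ by adding all vectors of this test to $S_{j-1}$.

Suppose $N\le\eta^3n/c_1+1$ steps are made, and put $b=c_1n\sum_{j\le N}\varepsilon_j^2$. By construction, $\mu(A_N)\ge e^{-D-b}$. Apply (A.1) to the $j$-th test, with $U$ spanned by $S_{j-1}$ and that test's vectors $v_1,\dots,v_h$. The earlier firing events are determined by $O|_U$, so $\mu(A_N)\le e^{-2b}$.

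It follows that $b\le D$, and hence $N\le\eta^3n/c_1$. The process therefore stops within this number of steps, at a set of measure at least $e^{-2D}$. ∎

**Refining a protocol.** We lengthen the messages, one round at a time. Let $H_k$ bound the number of refined histories before round $k$, with $H_0=1$. Put $D_k=\log H_k+B+n$.

Fix such a history and a client $i\in\mathcal M^k$. Split the set of matrices consistent with this client's earlier refined messages according to its next original message. From each part, repeatedly remove regular subsets by Lemma A.1, until a remainder of measure below $e^{-D_k}$ is left. The refined message names the piece containing $O_i$.

We may take $H_{k+1}=H_k(e^{2D_k}+2^B)^m$. By induction, every $D_k$ is $o(n^2)$. A given client names a remainder in round $k$ with probability at most $H_k2^Be^{-D_k}\le e^{-n}$. Attach to each regular piece its subspace, which has dimension $o(n)$. Attach $\{0\}$ to remainders.

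Let $\mathcal F_k$ be generated by the refined messages of the rounds before $k$. For $i\in\mathcal M^k$, let $\mathcal F_{k,i}$ also include the round-$k$ message of client $i$.

Every atom of $\mathcal F_k$ is the product of the clients' latest pieces, where a client that has not spoken contributes the whole group. Given $\mathcal F_k$, the matrices $O_i$ are therefore independent, each being Haar conditioned on its piece. In particular, the fields $\mathcal F_{k,i}$ are conditionally independent given $\mathcal F_k$.

### A.3. Predictable Vectors

Let $\mathcal G$ be a finite $\sigma$-field. A bounded random vector $x$ is *predictable*, written $x\in\mathcal P(\mathcal G)$, if each atom of $\mathcal G$ has a list containing the values of $x$ on that atom, with a uniform bound $e^{o(n)}$ on the list sizes. Which entry occurs may depend on all the matrices.

The class $\mathcal P(\mathcal G)$ is closed under sums and under multiplication by random signs. For bounded $x$, we write $x\perp\mathcal G$ if $\langle x,h\rangle\approx0$ for every $h\in\mathcal P(\mathcal G)$.

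**Lemma A.2.** *Let $x$ be bounded. Along a subsequence, there is $y\in\mathcal P(\mathcal G)$ with $x-y\perp\mathcal G$.*

*Proof.* Let $\rho_n(j)$ be the infimum of $\mathbb E\|x-y\|^2$ over vectors $y$ with lists of size at most $e^{n/j}$. Projecting the lists onto a ball containing $x$ shows that $y$ may be taken bounded.

Pass to a subsequence on which $\rho_n(j)\to\rho(j)$ for every $j$. The limits increase to some finite $\rho$. Choose $j_n\to\infty$ so slowly that $\rho_n(j_n)\to\rho$, and take near-minimizers. This gives $y\in\mathcal P(\mathcal G)$ with $\mathbb E\|x-y\|^2\to\rho$.

Every $y'\in\mathcal P(\mathcal G)$ satisfies $\liminf\mathbb E\|x-y'\|^2\ge\rho$. For $h\in\mathcal P(\mathcal G)$ and $t>0$, take $y'=y+t\operatorname{sign}(\langle x-y,h\rangle)h$. We obtain $\limsup\mathbb E|\langle x-y,h\rangle|\le Ct$. Now let $t\to0$. ∎

The next lemma handles simultaneous messages.

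**Lemma A.3.** *Let $\mathcal G_1,\mathcal G_2\supseteq\mathcal G$ be conditionally independent given $\mathcal G$. If $x\in\mathcal P(\mathcal G_1)$ and $x\perp\mathcal G$, then $x\perp\mathcal G_2$.*

*Proof.* Let $h\in\mathcal P(\mathcal G_2)$ and $\varepsilon>0$. Let $\Lambda_1$ and $\Lambda_2$ be the lists of $x$ and $h$, with bounded entries and sizes at most an integer $M=e^{o(n)}$. Say that a list *hits* a vector $a$ if it contains some $b$ with $|\langle a,b\rangle|>\varepsilon$.

Condition on an atom of $\mathcal G$, so that $\Lambda_1$ and $\Lambda_2$ are independent. Let $\Lambda$ be the union of $nM$ further independent copies of $\Lambda_2$. The probability that some $a\in\Lambda_1$ is hit by $\Lambda_2$ but not by $\Lambda$ is at most
$$M\max_{0\le\pi\le1}\pi(1-\pi)^{nM}\le1/n .$$
For each atom, fix a realization of $\Lambda$ for which this bound holds.

Let $h'\in\Lambda$ maximize $|\langle x,h'\rangle|$. Then $h'\in\mathcal P(\mathcal G)$, and
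$$\mathbb P(|\langle x,h\rangle|>\varepsilon)\le\mathbb P(|\langle x,h'\rangle|>\varepsilon)+1/n\to0 .$$
Boundedness gives $\langle x,h\rangle\approx0$. ∎

We can now show that a client sees every new direction as Gaussian noise.

**Lemma A.4.** *Fix $i$ and $k$. Let $S$ be the subspace of the last piece named by client $i$ before round $k$, or $\{0\}$ if there is none. Let $v_1,\dots,v_h,x\in\mathcal P(\mathcal F_k)$, where $h\le\bar p$. Suppose $\Pi_Sx\approx0$ and $\langle x,v_j\rangle\approx0$ for all $j$. Then, for admissible $\psi$,*
$$\psi(O_iv_1,\dots,O_iv_h,O_ix)\approx\mathbb E_\zeta\,\psi(O_iv_1,\dots,O_iv_h,\|x\|\zeta).\tag{A.2}$$
*If that piece was named in round $l$, then $x\perp\mathcal F_{l,i}$ implies $\Pi_Sx\approx0$.*

*Proof.* For the last claim, take a $\frac12$-net of the unit sphere of $S$ with at most $5^{\dim S}$ points. It is an $\mathcal F_{l,i}$-measurable list of size $e^{o(n)}$. One of its points $b$ satisfies $\|\Pi_Sx\|\le2|\langle x,b\rangle|$, and $\langle x,b\rangle\approx0$.

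For (A.2), compose $\psi$ with the projection onto a large ball and rescale. The truncation changes the Gaussian average by $o(1)$, so we may assume that $\psi$ is $1$-Lipschitz. The difference of the two sides is bounded, so convergence in probability suffices.

Fix $\varepsilon>0$. Where $\|\Pi_{S^\perp}x\|\le\varepsilon$, the two sides differ by at most $2\varepsilon+2\|\Pi_Sx\|$. Elsewhere, put
$$v=\frac{\Pi_{S^\perp}x}{\|\Pi_{S^\perp}x\|},\qquad v_j'=v_j-\langle v_j,v\rangle v .$$
On this event, $x-\|x\|v$ and $v_j-v_j'$ tend to zero in probability. Let $M\ge1$ bound $\|x\|$, and define
$$g(a_1,\dots,a_h,a)=\frac1M\Big(\psi(a_1,\dots,a_h,\|x\|a)-\mathbb E_\zeta\psi(a_1,\dots,a_h,\|x\|\zeta)\Big).$$

Then $(v_1',\dots,v_h',v,g,\varepsilon)$ is a test with $v\perp S$. On each atom of $\mathcal F_k$, it ranges over a fixed family of $e^{o(n)}$ tests. If the piece is regular and $n$ is large, each of them fires with conditional probability at most $e^{-c_1n\varepsilon^2}$. By a union bound, none fires, with probability tending to one. Since $\varepsilon$ was arbitrary, (A.2) follows. ∎

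### A.4. Proof of Theorem 3.2

*Proof of (i).* For the analysis, let each client define a last frame vector $w_p$ from $z^K-\bar z_i$, as in the algorithm.

The run accesses the matrices only through the products $O_iw_{2t-1}$ and $O_i^\top\omega$. In each round, reveal all products of the first kind, and then those of the second kind. By (F3), each answer is conditionally uniform on the unit sphere orthogonal to the corresponding current frame. This has two consequences.

First, $(O_iw_1,\dots,O_iw_p)$ has exactly the law of the optimally controlled process in (3.1). Hence
$$\mathbb Ef_i\Big(\sum_j\ell_jw_j\Big)=\mathcal V_i(r).$$

Second, every step direction, of a client or of the server, is conditionally uniform on a sphere of codimension at most $2K$. Its inner product with any previously determined unit vector is $O(n^{-1/2})$ in $L^2$.

Up to such errors, the sum of the steps in block $j$ has norm $\ell_j$ and is orthogonal to $w_1,\dots,w_{j-1}$. It therefore equals $\ell_jw_j$ up to $O(n^{-1/2})$ in mean. Summing the blocks and the client's own steps gives
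$$\mathbb E\Big\|z^K-\sum_j\ell_jw_j\Big\|=O(n^{-1/2}).$$
The vector $\sum_j\ell_jw_j$ lies in the unit ball, so projecting $z^K$ preserves this bound. The Lipschitz property proves (i). ∎

*Proof of (ii).* Refine the protocol as in Section A.2.

*Step 1: decomposing the output.* By Lemma A.2, along a subsequence there are $\hat z_k\in\mathcal P(\mathcal F_k)$ and $\hat z_{k,i}\in\mathcal P(\mathcal F_{k,i})$ with
$$\hat z-\hat z_k\perp\mathcal F_k,\qquad \hat z-\hat z_{k,i}\perp\mathcal F_{k,i}.$$
We take $\hat z_K=\hat z$. Define
$$x_0^0=\hat z_0,\qquad x_i^k=\hat z_{k,i}-\hat z_k,\qquad x_0^{k+1}=\hat z_{k+1}-\hat z_k-\sum_{i\in\mathcal M^k}x_i^k .$$
These vectors sum to $\hat z$. We have $x_0^k\in\mathcal P(\mathcal F_k)$ and $x_i^k\in\mathcal P(\mathcal F_{k,i})$. Also $x_i^k\perp\mathcal F_k$ and $x_0^{k+1}\perp\mathcal F_k$.

By Lemma A.3, $x_j^k\perp\mathcal F_{k,i}$ for distinct $i,j\in\mathcal M^k$. Consequently,
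$$x_0^{k+1}=(\hat z_{k+1}-\hat z_{k,i})-\sum_{j\in\mathcal M^k\setminus\{i\}}x_j^k\ \perp\ \mathcal F_{k,i}.$$
Thus any two distinct vectors of the decomposition have inner product $\approx0$.

Let $r$ be the random vector of their norms. Then $\|r\|^2\approx\|\hat z\|^2\le1$. Dividing $r$ by $\max(1,\|r\|)$, which is a negligible change, we obtain $r\in\mathcal R$. This $r$ is the same for all clients.

*Step 2: the frame of one client.* Fix client $i$ and put $k_{T+1}=K$. Group the decomposition as
$$\xi_1=\hat z_{k_1},\qquad \xi_{2t}=x_i^{k_t},\qquad \xi_{2t+1}=\hat z_{k_{t+1}}-\hat z_{k_t,i}\quad(1\le t\le T).$$
Then $\hat z=\sum_j\xi_j$ and $\|\xi_j\|\approx\ell_j(r)$. Moreover, $\langle\xi_j,\xi_{j'}\rangle\approx0$ for $j\ne j'$.

Let $S_t$ be the client's subspace from round $k_t$, with $S_0=\{0\}$. For $t\ge1$ we have $\xi_{2t+1}\perp\mathcal F_{k_t,i}$, so Lemma A.4 gives $\Pi_{S_t}\xi_{2t+1}\approx0$.

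Choose $\varepsilon_n\to0$ so slowly that these projections and inner products remain $\approx0$ after division by $\varepsilon_n^2$. If $\|\xi_j\|\ge\varepsilon_n$, put $w_j=\xi_j/\|\xi_j\|$. Otherwise, let $w_j$ be the coordinate vector with the smallest projection onto the span of all $S_t$, all $\xi_{j'}$ and the earlier $w_{j'}$. That span has dimension $o(n)$, so the projection is $o(1)$. This choice adds only $n$ entries to each list.

The unit vectors $w_j$ have pairwise inner products $\approx0$, and
$$\hat z\approx\sum_j\ell_j(r)w_j,\qquad w_1,\dots,w_{2t+1}\in\mathcal P(\mathcal F_{k_{t+1}}),\qquad \Pi_{S_t}w_{2t+1}\approx0 .\tag{A.3}$$
Let $\bar w_j\approx w_j$ be their Gram–Schmidt orthonormalization, completed arbitrarily if they are dependent.

*Step 3: continuity of the value functions.* Fix a deterministic $r'\in\mathcal R$ and use it in (3.1). For an orthogonal matrix $Q$, backward induction gives
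$$|V_j(Q\omega_1,\dots,Q\omega_j)-V_j(\omega_1,\dots,\omega_j)|\le G\|Q-I\|_{\rm op}.$$
Suppose two orthonormal $j$-tuples differ by at most $\varepsilon$ in each entry. Align their entries one at a time by plane rotations that fix the entries already aligned. The product $Q$ satisfies $\|Q-I\|_{\rm op}\le2^j\varepsilon$. So $V_j$ is Lipschitz uniformly in $n$, and we extend it to all tuples with the same constant.

*Step 4: comparison with the control problem.* Write $v_j=V_j(O_i\bar w_1,\dots,O_i\bar w_j)$. For even $j$, definition (3.1) gives $v_j\ge v_{j-1}$. For odd $j$, Lemma A.4, (A.3) and (F2) give
$$v_j\approx\mathbb E_\zeta V_j(O_i\bar w_1,\dots,O_i\bar w_{j-1},\zeta)\approx v_{j-1}.$$
Chaining these relations yields
$$\Big(\mathcal V_i(r')-f_i\Big(\sum_j\ell_j(r')\bar w_j\Big)\Big)_+\approx0 .$$
The left side is uniformly Lipschitz in $r'$, and $\mathcal R$ is a fixed compact set. By a finite net, its supremum over $r'\in\mathcal R$ is also $\approx0$.

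We may therefore take $r'=r$. With (A.3), this gives $(\mathcal V_i(r)-f_i(\hat z))_+\approx0$. Summing over the clients,
$$\mathbb EF(\hat z)\ge\mathbb E\sum_i\mathcal V_i(r)-o(1)\ge\mathcal V^*-o(1).\qquad∎$$

### A.5. Proof of Lemma 3.5

The symmetric matrix $\nabla J_i$ has its spectrum in $[(s+\beta_i)^{-1},(c+\beta_i)^{-1}]$. Let $a_i$ be the left side of the first equation in (3.2), and put $\bar\tau=(msG/c)^2$. The map
$$\gamma_i\mapsto a_i^{-1}-\beta_i,\qquad \tau_i\mapsto\min\Big\{\bar\tau,\sum_{j\ne i}q_j\Big\}$$
is a continuous self-map of $[c,s]^m\times[0,\bar\tau]^m$. By Brouwer's theorem it has a fixed point.

Put $Q=\sum_jq_j$. At this fixed point, and also at any calibration, we have $a_i=1/\Gamma$ and $\tau_i\le Q-q_i$. Let $v=\sqrt{\tau_i}\zeta$ and $u=J_i(v)$. Gaussian integration by parts gives $\mathbb E\langle v,u\rangle=\tau_i/\Gamma$. Hence
$$Q_i:=\Gamma^2\mathbb E\|u\|^2=q_i+\tau_i\le Q .$$
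Strong convexity gives $\langle v,u\rangle\ge(\beta_i+c)\|u\|^2-G\|u\|$. Taking expectations,
$$q_i=Q_i-\tau_i\le\frac{\gamma_i-c}{\Gamma}Q_i+G\sqrt{Q_i}\le\frac{\gamma_i-c}{\Gamma}Q+G\sqrt Q .$$
Summing over $i$ yields $Q\le(\Gamma G/c)^2\le\bar\tau$. The truncation is therefore inactive, so the fixed point is a calibration. The same bound gives $\mathcal E_0\le G^2/c^2$.

Let $W$ be a Brownian motion with $W_t\sim\sqrt t\,\zeta$. Then
$$\Phi_i(d)=\mathbb E\big\|R_i(W_{\tau_i})-\mathbb E[R_i(W_{\tau_i})\mid W_{\tau_i-d}]\big\|^2 .$$
So $\Phi_i$ is nondecreasing, with values in $[0,q_i]$. By induction, $0\le d_i^k\le\tau_i$ and all $e_i^k$ are nonincreasing.

The Gaussian Poincaré inequality, the bound $(\nabla J_i)^2\preceq\nabla J_i/(\beta_i+c)$ and (3.2) give
$$\Phi_i(d)\le\frac dn\,\mathbb E\|\nabla R_i(W_{\tau_i})\|_F^2\le\Big(\frac{\Gamma}{\beta_i+c}-1\Big)d .$$
For an active client, $d_i^k\le\Gamma^2\mathcal E_k-e_i^{k+1}$. Substituting and rearranging gives $e_i^{k+1}\le(\gamma_i-c)\Gamma\mathcal E_k$. If all clients are active, summing gives
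$$\mathcal E_{k+1}\le(1-mc/\Gamma)\mathcal E_k\le(1-c/s)\mathcal E_k .\qquad∎$$

### A.6. Proof of Theorem 3.6

Put $y_i^k=\gamma_iz^k-\lambda_i^k$ and $v_i^k=\sum_{j\ne i}y_j^k$. In this subsection, $\Delta_i^k=y_i^{k+1}-y_i^k$. The updates of Algorithm 2 give
$$\Delta_i^k=\Gamma(u_i^{k+1}-z^k),\qquad \Gamma z^k=\sum_jy_j^k,\qquad v_i^k=\beta_iz^k+\lambda_i^k .$$
For $i\in\mathcal M^k$, it follows that
$$y_i^{k+1}=O_i^\top R_{i,d_i^k}(O_iv_i^k).\tag{A.4}$$
The maps $R_{i,d}$ are uniformly Lipschitz and uniformly bounded at $0$. Over a fixed number of rounds, the iterates are therefore bounded, and rounding changes them by $O(n^{-1/2})$.

Fix $N>K$ and append full-participation rounds $K,\dots,N$ to the schedule. Run the rounded iteration (A.4) alongside the given protocol, which is silent from round $K$ on. The combined protocol is subquadratic, and we refine it as in Section A.2. We keep the same symbols for the rounded iterates, so that $\Delta_i^k$ is $\mathcal F_{k,i}$-measurable.

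**Lemma A.5.** *For $k\le N$ and $i\in\mathcal M^k$:*

*(a) $\Delta_i^k\perp\mathcal F_k$ and $\|\Delta_i^k\|^2\approx e_i^k-e_i^{k+1}$.*

*(b) $\psi(O_iv_i^k)\approx\mathbb E\psi\big(\sqrt{\tau_i-d_i^k}\,\zeta\big)$ for every admissible $\psi$.*

*Proof.* We use induction on $k$. By (a) and Lemma A.3, distinct increments of earlier rounds have inner products $\approx0$.

If client $i$ was last active in round $l<k$, put
$$v=v_i^l,\qquad t_0=\tau_i-d_i^l,\qquad H(a,b)=R_{i,d_i^k}(a+b)-R_{i,d_i^l}(a).$$
At its first participation, put $v=0$, $t_0=0$ and $H(a,b)=R_{i,d_i^k}(a+b)$. In both cases, let $w=v_i^k-v$ and $t=\tau_i-d_i^k-t_0$. By (A.4),
$$\Delta_i^k\approx O_i^\top H(O_iv,O_iw).$$

The vector $w$ is the sum of the other clients' increments from round $l$ on, or from the start. Hence $\|w\|^2\approx t$. If $l$ exists, (a) and Lemma A.3 give $w\perp\mathcal F_{l,i}$, and in particular $\langle w,v\rangle\approx0$. Apply Lemma A.4 and then, if $l$ exists, part (b) at round $l$. For admissible $\psi$, we obtain
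$$\psi(O_iv,O_iw)\approx\mathbb E\psi(\sqrt{t_0}\,\zeta',\sqrt t\,\zeta).\tag{A.5}$$
This proves (b).

Take $\psi=\|H\|^2$ in (A.5). Orthogonality of the increments of the martingale in Section A.5 gives $\|\Delta_i^k\|^2\approx e_i^k-e_i^{k+1}$. Next take $\psi(a,b)=\langle b,H(a,b)\rangle$. Gaussian integration by parts and (3.2) give
$$\langle w,\Delta_i^k\rangle\approx\frac tn\,\mathbb E\operatorname{tr}\nabla R_i(\sqrt{\tau_i}\zeta)=0 .\tag{A.6}$$

Let $h\in\mathcal P(\mathcal F_k)$, and pass to a subsequence on which $t$ converges. If the limit is positive, put $h'=h-\langle h,w\rangle w/t$. Otherwise, put $h'=h$. Then $h'\in\mathcal P(\mathcal F_k)$ and $\langle h',w\rangle\approx0$. By (A.6),
$$\langle h,\Delta_i^k\rangle\approx\langle O_ih',H(O_iv,O_iw)\rangle .$$

If $l$ exists, apply Lemma A.4 with the vectors $v,h'$ and $x=w$. The right side is $\approx0$, because $\mathbb E_\zeta H(a,\sqrt t\zeta)=0$ for every $a$.

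At a first participation, we have $S=\{0\}$. Apply Lemma A.4 with the vectors $v,w$ and $x=h'$. The right side is again $\approx0$, because it is linear in $O_ih'$. This proves (a). ∎

*Proof of Theorem 3.6.* The vector $\hat z-z^K$ is bounded and $\mathcal F_K$-measurable. Also,
$$z^N-z^K=\frac1\Gamma\sum_{k=K}^{N-1}\sum_i\Delta_i^k .$$
Lemmas A.3 and A.5 therefore give
$$\|\hat z-z^N\|^2\approx\|\hat z-z^K\|^2+\mathcal E_K-\mathcal E_N .\tag{A.7}$$
This also holds for the unrounded iterates, to which we now return.

Let $\tilde u_i$ solve $\nabla f_i(\tilde u_i)+\beta_i\tilde u_i=v_i^N$. Since $J_i$ is $1/c$-Lipschitz,
$$\|\tilde u_i-z^N\|\le\|\tilde u_i-u_i^{N+1}\|+\|u_i^{N+1}-z^N\|\le\frac{\sqrt{d_i^N}}c+\frac{\|\Delta_i^N\|}\Gamma .$$
We have $\sum_iv_i^N=\sum_i\beta_iz^N$, so
$$mc\|z^N-z^*\|\le\|\nabla F(z^N)\|\le\sum_i(s+\beta_i)\|\tilde u_i-z^N\| .$$
By Lemmas 3.5 and A.5,
$$\limsup_{n}\big(\mathbb E\|z^N-z^*\|^2+\mathcal E_N\big)\le C(1-c/s)^{N-K},$$
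where $C$ does not depend on $N$.

Finally,
$$\big|\|\hat z-z^N\|^2-\|\hat z-z^*\|^2\big|\le2\|\hat z-z^*\|\,\|z^N-z^*\|+\|z^N-z^*\|^2 .$$
Insert this into (A.7), let $n\to\infty$, and then let $N\to\infty$. This proves (3.4). Taking $\hat z$ to be the rounded iterate $z^K$ proves the first assertion. ∎

### A.7. Proofs for the Examples

*Proof of Proposition 4.1.* Take the optimally controlled frame, and generate each odd-indexed $\omega_j$ from a fresh Gaussian vector $\zeta_j$ as in (F2). Let $a$ be an independent uniform coordinate. The variables $\sqrt n(\omega_j)_a$ are orthonormal in $L^2$.

Replace the odd-indexed variables by $\sqrt n(\zeta_j)_a$, and apply Gram–Schmidt in $L^2$. The new odd-indexed variables are unchanged by this, since they are standard normal and independent of their predecessors. All changes are $O(n^{-1/2})$ in $L^2$. Hence the infimum is at most $\mathcal V_i(r)+O(n^{-1/2})$.

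Conversely, take feasible $X_1,\dots,X_p$. Use $n$ independent copies, divided by $\sqrt n$, as the coordinates of vectors $x_1,\dots,x_p$. By the law of large numbers, their Gram–Schmidt frame satisfies $\omega_j\approx x_j$. Each odd-indexed $\omega_j$ is conditionally uniform on the required sphere. By (3.1),
$$\mathcal V_i(r)\le\mathbb E\phi_i\Big(\sum_j\ell_j\omega_j\Big)=\mathbb E\varphi_i\Big(\sum_j\ell_jX_j\Big)+o(1).$$
Uniformity follows from Lipschitz continuity in $r$. ∎

*Proof of Proposition 4.2.* For fixed $t\le1$ and large $n$, a spherical cap of Euclidean radius $t$ has measure between $(t/2)^n$ and $t^n$.

Let $\mathcal C_1$ be a maximal $\delta$-separated subset of the unit sphere, so that $|\mathcal C_1|\ge\delta^{-n}$. The caps of radius $4\delta^{3/2}<\delta/2$ around its points are disjoint. Their total measure is at least $(2\sqrt\delta)^n$.

Let $\mathcal C_2$ consist of $\lceil(2\delta)^{-n/2}\rceil$ independent uniform points. With probability tending to one, $\mathcal C_2$ is $\delta$-separated and $O_1O_2^\top\mathcal C_2$ meets one of the caps. By Fubini's theorem, we can fix a $\delta$-separated realization for which the second event still has probability tending to one. Put $\phi_i=\operatorname{dist}(\cdot,\mathcal C_i)$. This gives the bound on the global minimum.

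Splitting a round into single-client rounds can only help a protocol. By Theorem 3.2, we may thus assume that each round has at most one client. Suppose that $\mathcal V_1(r),\mathcal V_2(r)\le\delta/20$ along a subsequence. We pass to further subsequences so that the indices chosen below do not depend on $n$.

Fix a client, follow its optimal control, and write $x_j=\sum_{j'\le j}\ell_{j'}\omega_{j'}$. The value $V_j$ does not change at even steps. By (F1), it changes by $o(1)$ in probability at odd steps. So, with probability tending to one, $x_p$ is within $\delta/18$ of some $a\in\mathcal C_i$.

Let $j$ be odd with $\sum_{j'>j}\ell_{j'}^2\le(\delta/10)^2$. Then $x_j$ is within $\delta/6$ of $a$. If $\ell_j\ge\delta/4$, we can couple two copies of $\omega_j$, given the past, so that the two values of $x_j$ are exactly $\delta/2$ apart. But two points within $\delta/6$ of $\mathcal C_i$ are at distance at most $\delta/3$ or at least $2\delta/3$. Hence $\ell_j<\delta/4$ for large $n$.

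It follows that, with probability tending to one, $a$ is the point of $\mathcal C_i$ nearest to $x_{j-1}$. That point is determined before step $j$. For odd $j'\ge j$, we therefore have $\langle x_p-a,\omega_{j'}\rangle=\ell_{j'}+o(1)$ in probability. Bessel's inequality gives
$$\sum_{j'\ge j,\ j'\text{ odd}}\ell_{j'}^2\le(\delta/18)^2+o(1).\tag{A.8}$$

Since $\|r\|=\|x_p\|\ge1-\delta/18$, the list of steps has a shortest final segment of norm greater than $\delta/10$. For each client, apply (A.8) to the first block that meets this segment, if there is one. Every step lies in a block of at least one client. Thus
$$\frac{\delta^2}{100}\le\frac{2\delta^2}{324}+o(1),$$
which is false for large $n$. ∎
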